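# How Often Do Patient Students Give Up? The Rate of Incomplete Learning in Finite Correlated Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian student who discounts the future may settle for good on the wrong action. We measure this failure as her discount factor $\delta$ tends to one, in bandit problems with finitely many states, actions, and outcomes and with arbitrary correlation between the arms. Let $C$ be the prior mean of the Graves–Lai constant. If no outcome is conclusive and log-likelihood ratios satisfy a non-lattice condition, the long-run loss per period of every optimal policy is $(C+o(1))(1-\delta)$. Without these conditions, the ratio of the loss to $1-\delta$ can oscillate, but it is bounded and its logarithmic average is still $C$. Under further regularity conditions, the dual of the Graves–Lai program gives the probability of incomplete learning in each state. We apply the results to a student who is uncertain whether effort or ability determines success.

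JEL: D83, C44, I21

Keywords: correlated bandit, optimal experimentation, incomplete learning, perseverance, Graves–Lai bound.

## 1 Introduction

A student who would succeed through hard work can be unlucky, conclude that work is useless, and never find out that she was wrong. Nothing in this story is irrational. Rothschild (1974) showed that an optimal experimenter can end up with an inferior action. For a teacher, however, the size of the risk matters more than its existence. How many students are lost in this way, which ones, and what reduces their number?

Deimen and Wirtz (2020) answer these questions in a model with three states, two effort levels, and bad luck as the only noise. They solve for the optimal policy and count the failures a student tolerates. This route is rarely open, because optimal policies for correlated arms are seldom available in closed form.

In this paper, we answer the questions for patient students without solving for the policy. We allow any finite sets of states, actions, and outcomes. The answer is expressed through a linear program. For each state, the program finds the cheapest mix of actions that produces one unit of evidence against every state with a higher attainable payoff. Let $C$ be the prior mean of its value.

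Our first result concerns the long-run loss per period. It is at most of order $1-\delta$, and exactly of that order when $C>0$. The ratio of the loss to $1-\delta$ has logarithmic average $C$. If no outcome is conclusive and a non-lattice condition holds, the ratio itself converges to $C$. Some such condition is necessary, as an example from Deimen and Wirtz shows.

Our second result divides the loss among the states. It needs additional regularity, chiefly that a student who risks being trapped must examine every action. The dual variable on the constraint "in state $\theta$, collect evidence against $\phi$" then measures the loss of students who live in $\phi$ and mistake it for $\theta$. We obtain closed forms for nondegenerate two-action problems and for any number of correlated Bernoulli arms on a non-lattice grid.

The paper connects two literatures. The first studies the limits of Bayesian experimentation. Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991) describe limit beliefs and conditions for adequate learning. Brezzi and Lai (2000) establish incomplete learning for independent arms. Fudenberg and He (2026) bound the frequency of a patient agent's mistakes at the true environment under conditions on her prior. To our knowledge, exact rates have been available only where the policy can be solved. Examples are the single-agent benchmarks of Bolton and Harris (1999) and Keller, Rady and Cripps (2005), and the model of Deimen and Wirtz.

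The second literature studies cumulative regret. Our linear program is due to Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997), who extend Lai and Robbins (1985). Chang and Lai (1987) treat discounting with independent arms. These papers find the leading term of total regret, which here is of order $\log(1/(1-\delta))$. Permanent mistakes add only a bounded amount to that total, so the leading term alone does not determine them at a given $\delta$.

Our proofs borrow three ideas. We sum the value of information along the optimal path, as in Rosenberg, Solan and Vieille (2010). We pass to a sequential testing problem in the tradition of Chernoff (1959), where bounded terms have been analyzed by Lorden (1977) and Keener (1984). Finally, like Deimen and Wirtz, we compare plans that make the same trials in a different order. The new step turns this comparison into a marginal condition that is exact in the limit.

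Section 2 presents the model and Section 3 an example. Section 4 states the results and their implications for policy. Section 5 concludes. The Appendix contains the proofs.

## 2 Model

A state $\theta$ is drawn once from a finite set $\Theta$ according to a prior $p$ with full support. In each period $t=0,1,\dots$, the student takes an action $a_t$ from a finite set $A$. Action $a$ produces an outcome $y$ in a finite set $Y_a$, with distribution $f_a^\theta$, independently across periods given the state. She observes $y$ and receives $u(a,y)$. Any two states differ in the distribution of some action.

Let $u_a(\theta)$ be the mean payoff of $a$ in state $\theta$, and put
$$u^*(\theta)=\max_a u_a(\theta),\qquad \Delta_a(\theta)=u^*(\theta)-u_a(\theta).$$
Action $a$ is *optimal in* $\theta$ if $\Delta_a(\theta)=0$. State $\phi$ is *better* than $\theta$ if $u^*(\phi)>u^*(\theta)$. The evidence that one trial of $a$ yields against $\phi$ in state $\theta$ is
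$$D_a(\theta,\phi)=\sum_y f_a^\theta(y)\log\frac{f_a^\theta(y)}{f_a^\phi(y)}\in[0,\infty].$$

The student maximizes her expected payoff, discounted at $\delta\in(0,1)$. For each $\delta$ we fix any optimal policy. It may be randomized and may depend on the whole history.

**Lemma 1** *Almost surely, all actions that the student takes infinitely often have the same mean payoff in the true state.*

Let $a_\infty$ be the first of these actions in some fixed order. The *probability of incomplete learning* and the *long-run loss* are
$$q_\theta(\delta)=P_\theta\big(\Delta_{a_\infty}(\theta)>0\big),\qquad \ell_\theta(\delta)=E_\theta\,\Delta_{a_\infty}(\theta),\qquad \ell(\delta)=\sum_\theta p_\theta\,\ell_\theta(\delta).$$

Some results use two further conditions. We say that *no outcome is conclusive* if all probabilities $f_a^\theta(y)$ are positive. In that case, the pair $(a,\theta)$ is *non-lattice on* $J\subseteq\Theta$ if the closed additive group generated by the vectors
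$$\left(\log\frac{f_a^\theta(y)}{f_a^\phi(y)}\right)_{\phi\in J},\qquad y\in Y_a,$$
is a linear subspace of $\mathbb R^J$.

**Discussion of the assumptions.** The model places no restriction on correlation. It allows ties, safe actions, and actions that are useful only for their information.

The non-lattice condition says that evidence does not move on a grid. If action $a$ succeeds with one of two probabilities $v$ and $v'$, the condition requires that
$$\frac{\log(v'/v)}{\log\big((1-v)/(1-v')\big)}\ \text{ is irrational.}\tag{1}$$
More generally, suppose an action has $k$ possible distributions and at least $k$ outcomes. Then the condition holds on $\Theta$ for almost every choice of those distributions, as we verify at the end of the Appendix.

## 3 Illustrative example

In Deimen and Wirtz (2020), low effort $L$ is free, high effort $H$ costs $c$, and a success is worth 1. In state $\alpha$ either effort succeeds with probability $1-\varepsilon$. In state $\omega$ only high effort does. In state $\beta$ nothing succeeds. Let $b=1-\varepsilon-c>0$ be the gain from working in state $\omega$.

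By their Proposition 2 and inequality (10), the student tolerates $\overline n$ failures with high effort, where $\overline n$ is the least $n$ with
$$\varepsilon^{n}<\frac{p_\beta}{p_\omega}\,\frac{c(1-\delta)}{b(1-\delta\varepsilon)}.$$
In state $\omega$ she gives up with probability $\varepsilon^{\overline n}$. Hence, for $\delta$ near one and apart from knife-edge values,
$$\frac{p_\omega\ell_\omega(\delta)}{1-\delta}=\frac{c\,p_\beta}{1-\delta\varepsilon}\;\varepsilon^{\psi(\delta)},\tag{2}$$
where $\psi(\delta)\in(0,1]$ is the amount by which $\overline n$ was rounded up.

Expression (2) has no limit, because $\psi$ keeps cycling through $(0,1]$. If state $\alpha$ is removed, (2) equals $\ell(\delta)/(1-\delta)$. So this ratio need not converge either.

Its average is nevertheless simple. On the scale $\log(1/(1-\delta))$, the rounding term is asymptotically uniform, and $\int_0^1\varepsilon^\psi d\psi=(1-\varepsilon)/\log(1/\varepsilon)$. The average of (2) is therefore
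$$\frac{p_\beta\,c}{\log(1/\varepsilon)}=p_\beta\,\frac{\Delta_H(\beta)}{D_H(\beta,\omega)}.$$
The loss is suffered in state $\omega$, but its size is set by the price of evidence in state $\beta$. The next section shows that this relation is general.

## 4 Patient students

### 4.1 The long-run loss

Let $B(\theta)$ be the set of states $\phi$ that are better than $\theta$ and have $D_a(\theta,\phi)<\infty$ for all $a$. The Graves–Lai program is
$$C_\theta=\min_{x\in\mathbb R_+^A}\Big\{\sum_a x_a\Delta_a(\theta):\ \sum_a x_aD_a(\theta,\phi)\ge1\ \text{ for all }\phi\in B(\theta)\Big\}.\tag{3}$$
Optimal actions are free in (3). The only costly constraints therefore come from states that these actions cannot tell from $\theta$. Put $C=\sum_\theta p_\theta C_\theta$.

**Theorem 1**

*(a) In every problem of Section 2, the ratio $\ell(\delta)/(1-\delta)$ is bounded. If $C>0$, it is bounded away from zero for $\delta$ near one. If the optimal policies are selected so that $\ell$ is measurable, then*
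$$\lim_{Y\to\infty}\frac1Y\int_0^Y\frac{\ell(1-e^{-y})}{e^{-y}}\,dy=C.$$

*(b) If no outcome is conclusive and every pair $(a,\theta)$ is non-lattice on $\Theta$, then*
$$\lim_{\delta\to1}\frac{\ell(\delta)}{1-\delta}=C.$$

Write $N=1/(1-\delta)$. The proof has two parts.

**Part 1** *The student behaves like someone who runs a short test and then commits for $N$ periods.*

The least expected cost of such a test is about $C\log N$. Raising $N$ makes a wrong commitment more expensive, so $\ell$ is approximately the slope of this cost in $N$. This gives the average in (a). It does not give (b), because the slope of a function can oscillate even when the function is close to $C\log N$.

**Part 2** *At almost all trials, the cost of the trial equals the marginal value of its evidence.*

Let $T_\phi$ be the expected cost of a wrong commitment in state $\phi$, weighted by the current belief in $\phi$. If the student is nearly sure to try $a$ many more times, she loses almost nothing by making those trials at once. This leads to a function of the log-odds that is harmonic, up to the cost of a trial, for the random walk of evidence. Without a lattice, that function must be linear in the directions in which evidence moves. In the limit we obtain
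$$\Delta_a=\sum_\phi T_\phi\,D_a(\theta,\phi).$$
Now add over all trials. The left side sums to about $C\log N$. Every state that still causes a loss has been opposed by about $\log N$ units of evidence, so the right side sums to about $N\ell\log N$. Hence $N\ell\to C$.

### 4.2 Who gives up

The dual of (3) is
$$C_\theta=\max_{\lambda\in\mathbb R_+^{B(\theta)}}\Big\{\sum_\phi\lambda(\phi):\ \sum_\phi\lambda(\phi)D_a(\theta,\phi)\le\Delta_a(\theta)\ \text{ for all }a\Big\}.\tag{4}$$

Call $\theta$ *safe* if each of its optimal actions has a different distribution in every better state. Then $C_\theta=0$. For any other $\theta$, let $J(\theta)$ consist of the states in $B(\theta)$ that agree with $\theta$ on all its optimal actions and whose constraint binds at some solution of (3). Call $\theta$ *regular* if three conditions hold.

1. Each action is either the only optimal action in $\theta$ or has $x_a>0$ in every solution of (3).
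2. The vectors $(D_a(\theta,\phi))_{a\in A}$, for $\phi\in J(\theta)$, are linearly independent.
3. Every pair $(a,\theta)$ is non-lattice on $J(\theta)$.

The third condition involves only the binding alternatives, so it is weaker than the one in Theorem 1(b).

**Theorem 2** *Suppose that no outcome is conclusive and that every state is safe or regular. Then (4) has a unique solution $\lambda_\theta$ for each $\theta$, and for every state $\phi$,*
$$\lim_{\delta\to1}\frac{\ell_\phi(\delta)}{1-\delta}=\sum_{\theta:\,\phi\in B(\theta)}\frac{p_\theta}{p_\phi}\,\lambda_\theta(\phi),\qquad \lim_{\delta\to1}\frac{q_\phi(\delta)}{1-\delta}=\sum_{\theta:\,\phi\in B(\theta)}\frac{p_\theta}{p_\phi}\,\frac{\lambda_\theta(\phi)}{u^*(\phi)-u^*(\theta)}.$$

With two actions, only the nearest alternative matters.

**Corollary 1** *Let there be two actions, a unique optimal action in each state, and no conclusive outcome. For each state $\theta$ that is not safe, let $a$ be its optimal action and $a'$ the other. Suppose that, among the better states that agree with $\theta$ on $a$, a unique state $\phi(\theta)$ minimizes $D_{a'}(\theta,\cdot)$, and that $(a',\theta)$ is non-lattice on $\{\phi(\theta)\}$. Then, for a state $\phi$ with optimal action $a'$ and other action $a$,*
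$$\lim_{\delta\to1}\frac{q_\phi(\delta)}{1-\delta}=\sum_{\theta:\,\phi(\theta)=\phi}\frac{p_\theta\,\Delta_{a'}(\theta)}{p_\phi\,\Delta_a(\phi)\,D_{a'}(\theta,\phi)}.$$

Let $d(v,v')$ denote the divergence between Bernoulli distributions with means $v$ and $v'$.

**Corollary 2** *Consider two or more Bernoulli arms with success probabilities in a common grid $0<v_1<\dots<v_m<1$, each pair of which satisfies (1). Let $p$ be any prior with full support on the product of the grids. Suppose state $\phi$ has a single best arm, at $v_{j+1}$, and its next best arm is at $v_j$. Let $\phi^i$ be the state obtained by lowering the best arm to $v_i$. Then*
$$\lim_{\delta\to1}\frac{q_\phi(\delta)}{1-\delta}=\sum_{i<j}\frac{p_{\phi^i}}{p_\phi}\,\frac{v_j-v_i}{(v_{j+1}-v_j)\,d(v_i,v_{j+1})}.$$
*In all other states the limit is zero.*

### 4.3 Welfare and policies

Return to Section 3 and add good luck. A student who lacks the required effort or ability now succeeds with probability $g>0$. Put $b=1-\varepsilon-g-c$ and $D=d(g,1-\varepsilon)$. Assume that $b>0$ and that $g$ and $1-\varepsilon$ satisfy (1).

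Two permanent mistakes matter at first order. In state $\omega$ the student may give up. In state $\alpha$ she may work hard forever without need. Corollary 1 gives
$$q_\omega\sim(1-\delta)\,\frac{p_\beta\,c}{p_\omega\,b\,D},\qquad q_\alpha\sim(1-\delta)\,\frac{p_\omega\,b}{p_\alpha\,c\,D}.\tag{5}$$
The following remarks concern these leading terms.

**Control and cost.** A lower cost of effort makes giving up less likely. So does a stronger control belief $p_\omega$, holding $p_\beta/p_\alpha$ fixed. Both raise the risk of needless work by the same factor, since
$$q_\omega\,q_\alpha\sim(1-\delta)^2\,\frac{p_\beta}{p_\alpha D^2}.$$
These interventions suit a teacher who knows that effort matters. For a teacher who does not, they exchange one mistake for the other.

**Confidence.** Moving belief from $\beta$ to $\alpha$ lowers both probabilities.

**Noise.** Deimen and Wirtz find that noise has an ambiguous effect on the number of tolerated failures. Its effect on the leading term of $q_\omega$ has a definite sign. More luck of either kind lowers $b$ and $D$ and makes giving up more likely.

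**More effort levels.** Let the levels $0,\dots,m$ cost $0=c_0<\dots<c_m<1-\varepsilon-g$. Let the state $\theta\in\{0,\dots,m,\infty\}$ be the least sufficient level. In a state $1\le\theta\le m$, program (3) must use level $\theta-1$, and that level refutes all better states at once. In state $\infty$, level $m$ plays this role. Theorem 1(b) gives
$$\ell(\delta)\sim\frac{1-\delta}{D}\Big[p_\infty c_m+\sum_{\theta=1}^m p_\theta\,(1-\varepsilon-g-c_\theta+c_{\theta-1})\Big].$$

## 5 Conclusion

In finite bandit problems, the constant that governs the cost of learning the best action also governs the cost of failing to learn it. This holds on logarithmic average in every such problem. It holds in the limit when outcomes are inconclusive and evidence is non-lattice. In regular problems, the shadow prices of evidence tell us which students are lost.

We have not determined the division of the loss among states without regularity. Continuous state spaces are also outside our analysis.

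## A Appendix

Throughout, $N=1/(1-\delta)$ and limits are taken as $N\to\infty$. The letters $K$ and $\kappa$ denote positive constants that do not depend on $N$ and may change from line to line. In Lemmas 2 and 3 they do not depend on the prior either. For weights $\mu\in\mathbb R_+^\Theta$, put $\Delta_a(\mu)=\sum_\theta\mu(\theta)\Delta_a(\theta)$.

We draw the outcomes of each action in advance. The *estimate* of action $a$ from $n$ trials is the maximum-likelihood choice among the finitely many distributions $f_a^\theta$, based on the first $n$ outcomes. It is wrong with probability at most $Ke^{-\kappa n}$. Fix $n^*=\lceil K_0\log N\rceil$, with $K_0$ so large that, for $N\ge2$:

- an estimate from $n^*$ trials is wrong with probability at most $N^{-3}$;
- $n^*D_a(\theta,\phi)\ge2\log N$ whenever $D_a(\theta,\phi)>0$.

**Proof of Lemma 1.** Maximizing the payoff is the same as minimizing $E\sum_t\delta^t\Delta_{a_t}(\theta)$. Let $V(\mu)$ be the minimum at belief $\mu$. It is concave and continuous. Let $\mu_t$ be the posterior, $\mu_\infty$ its limit, and
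$$I_t=V(\mu_t)-E[V(\mu_{t+1})\mid\text{history},a_t]\ge0.$$
An optimal policy almost surely attains the minimum in the Bellman equation. Rearranging that equation and telescoping gives
$$\Delta_{a_t}(\mu_t)=\frac{V(\mu_t)}N+\delta I_t,\qquad \sum_tEI_t=V(p)-EV(\mu_\infty).\tag{6}$$
Thus $I_t\to0$ almost surely, and every action $a$ taken infinitely often satisfies
$$N\Delta_a(\mu_\infty)=V(\mu_\infty).\tag{7}$$
These actions therefore have the same expected payoff under $\mu_\infty$. By the law of large numbers, their true mean payoffs are known in the limit and so equal these expectations. □

**Tests.** A *test* makes a bounded number of trials, chosen sequentially, and then commits to an action $\hat a$. It may use a random seed that is independent of the state and is observed at the start. If $n_a$ is the number of trials of $a$, its cost in state $\theta$ is
$$c_\theta=E_\theta\Big[\sum_an_a\Delta_a(\theta)+N\Delta_{\hat a}(\theta)\Big].$$
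For $\mu\in\mathbb R_+^\Theta$, let $W_N(\mu)$ be the infimum of $\sum_\theta\mu(\theta)c_\theta$ over tests. This function is nondecreasing and homogeneous of degree one.

The *excess* of a test at $\mu$ is its cost minus $W_N(\mu)$. The excess of its continuation at any stopping time has expectation at most the initial excess. Otherwise, replacing the continuation would bring the cost below $W_N(\mu)$.

**Lemma 2** *For $N\ge2$, every prior, and every optimal policy, there is a test with $n_a\le n^*$ for all $a$, with $n_{\hat a}=n^*$, and with excess at most $K(\log N)^2/N$. It can be coupled with the policy so that, in each state, $\hat a=a_\infty$ with probability at least $1-|A|N^{-3}$.*

*Proof.* Following a test and then repeating $\hat a$ forever shows that $V\le W_N$. Trying every action $n^*$ times and committing to the best estimate shows that $W_N\le K\log N$ at every belief.

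Let the seed contain the policy's randomization. Let it also contain an infinite independent sample from each possible distribution of each action. Run the policy, using real trials for the first $n^*$ requests for each action. Answer later requests for that action from the sample belonging to its estimate.

Given the seed and the real outcomes so far, it is determined whether this run ever requests another real trial. When it does not, stop and commit to the first action, in the fixed order, that the run takes infinitely often. This defines a test with the stated numbers of trials.

Using the sample of the true distribution instead would produce a genuine run of the policy. The two runs coincide unless an estimate is wrong, which changes the expected cost by at most $KN^{-2}$. In the genuine run, at most $|A|n^*$ periods are real trials, and each is known to be so when it begins. By (6), their expected cost is at most
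$$|A|n^*\,\frac{K\log N}N+V(p)-EV(\mu_\infty).$$
By (7), the expected cost of the commitment is $EV(\mu_\infty)$. Add these terms and use $V\le W_N$. □

For a test with final posterior $\hat\mu$, define
$$M_\phi=N\hat\mu(\phi)\Delta_{\hat a}(\phi),\qquad M=\sum_\phi M_\phi.$$
For the test of Lemma 2 at the prior $p$,
$$EM_\phi=Np_\phi\ell_\phi+o(1).\tag{8}$$

**Lemma 3** *For large $N$, every test with excess $e$ at any belief, and every event $F$,*
$$E[M\,1_F]\le K\,P(F)+2e.$$

*Proof.* We first show that $W_N(\mu)\le K+\frac12N\Delta_a(\mu)$ for every belief $\mu$ and action $a$. Try all actions in rounds. From a fixed round $n_0$ on, commit to $a$ as soon as it is a best action under the current estimates. If this has not happened by round $n^*$, commit to the best estimate.

If $a$ is optimal in the true state, the expected number of rounds is bounded and the error probability is at most $|A|N^{-3}$. The cost is then at most $K$. If $a$ is not optimal, the error probability is at most $Ke^{-\kappa n_0}$. For suitable $n_0$ and large $N$, the cost is then at most $\frac12N\Delta_a(\theta)$.

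Now apply the inequality to $\hat\mu$ and $\hat a$. The final excess $\hat e=M-W_N(\hat\mu)$ is nonnegative and satisfies $M\le2K+2\hat e$ and $E\hat e\le e$. □

Call a family of tests, indexed by $N$, *nearly optimal* if it makes at most $K\log N$ trials, has $n_{\hat a}\ge n^*$, and has excess $o(1)$ at $p$. Lemma 2 provides such a family. Define the normalized evidence
$$R(\theta,\phi)=\frac1{\log N}\sum_an_aD_a(\theta,\phi).$$
Part (a) of the next lemma is the version for tests of the bound of Agrawal, Teneketzis and Anantharam (1989).

**Lemma 4** *(a) $W_N(p)/\log N\to C$.*

*For every nearly optimal family and every state $\theta$:*

*(b) the distance from $(n_a/\log N)_{a\in A}$ to the set of solutions of (3) tends to zero in $P_\theta$-probability;*

*(c) $E_\theta\big[M_\phi\,|R(\theta,\phi)-1|\big]\to0$ whenever all $D_a(\theta,\phi)$ are finite.*

*Proof.* For the upper bound in (a), choose for each $\theta$ an optimal action $a_\theta$ and a solution $x(\theta)$ of (3). Raise its free coordinate so that $x_{a_\theta}(\theta)D_{a_\theta}(\theta,\phi)\ge1$ whenever this divergence is positive. Fix $\zeta>0$ and consider the following test.

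1. Try each action $\lceil\sqrt{\log N}\rceil$ times and let $\hat\theta$ be a maximum-likelihood state.
2. Make $\lceil(x_a(\hat\theta)+\zeta)\log N\rceil$ fresh trials of each $a$.
3. Commit to $a_{\hat\theta}$ if the fresh data give $\hat\theta$ a likelihood ratio above $N$ against every $\phi$ in which $a_{\hat\theta}$ is not optimal.
4. Otherwise, make $n^*$ fresh trials of every action and commit to the best estimate.

Every $\phi$ in step 3 either differs from $\hat\theta$ on $a_{\hat\theta}$ or is better than $\hat\theta$. So $\sum_a(x_a(\hat\theta)+\zeta)D_a(\hat\theta,\phi)$ exceeds one, or is infinite. By the law of large numbers, $\hat\theta$ is correct and step 4 is avoided with probability tending to one. A wrong commitment in step 3 has probability at most $|\Theta|/N$. The cost is thus at most $(C+K\zeta+o(1))\log N$.

Next take a nearly optimal family and work under $P_\theta$. Suppose all $D_a(\theta,\phi)$ are finite. The log-likelihood ratio of $\theta$ against $\phi$ equals $\sum_an_aD_a(\theta,\phi)$ plus a martingale with variance at most $K\log N$. Also, $P_\theta(\hat\mu(\theta)<\zeta)\le\zeta/p_\theta$ for every $\zeta$. Hence
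$$\frac{\log\hat\mu(\phi)}{\log N}+R(\theta,\phi)\to0\quad\text{in probability.}\tag{9}$$
On the event $\zeta\le M_\phi\le1/\zeta$ we have $\log\hat\mu(\phi)=-\log N+O(1)$. Since $R$ is bounded, (9) and Lemma 3 give (c) on letting $\zeta\to0$.

By Lemma 3, $EM$ is bounded, so $\hat a$ is optimal in $\theta$ with probability $1-O(1/N)$. On this event, take $\phi\in B(\theta)$. If $D_{\hat a}(\theta,\phi)>0$, then $R(\theta,\phi)\ge2$. Otherwise $\Delta_{\hat a}(\phi)=u^*(\phi)-u^*(\theta)>0$, so $\hat\mu(\phi)\le KM/N$. By (9), $P_\theta(R(\theta,\phi)<1-\zeta)\to0$ for every $\zeta>0$.

Every weak limit of the bounded vector $(n_a/\log N)_a$ is therefore almost surely feasible in (3), and its cost is at least $C_\theta$. This holds in each state. Together with the upper bound, it proves (a) and forces each limit to be a solution almost surely, which is (b). □

The next lemma is the marginal condition of Part 2. It uses the theorem of Choquet and Deny (1960): if $h$ is bounded and continuous on a Euclidean space and $h(z)=Eh(z+Z)$ for all $z$, then $h$ is invariant under translation by the closed group generated by the support of $Z$.

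**Lemma 5** *Suppose no outcome is conclusive and $(a,\theta)$ is non-lattice on $J$. Let $S=\{\phi:f_a^\phi=f_a^\theta\}$. For all $K_1,\zeta>0$ there is $\gamma>0$ with the following property. Let $N\ge1/\gamma$, let $\mu$ be a belief, and take a test with at most $K_1\log N$ trials. Put $T_\phi=N\mu(\phi)E_\phi\Delta_{\hat a}(\phi)$. Assume that*

*(i) the excess of the test at $\mu$ is at most $\gamma$;*

*(ii) $\mu(\Theta\setminus S)\le\gamma/\log N$;*

*(iii) $P(n_a<1/\gamma)\le\gamma$ under $\mu$;*

*(iv) $T_\phi\le\gamma$ for all $\phi\notin J$.*

*Then $\big|\Delta_a(\mu)-\sum_\phi T_\phi D_a(\theta,\phi)\big|\le\zeta$.*

*Proof.* Suppose not, and take counterexamples with $\gamma\to0$. Since $T_\phi=EM_\phi$, Lemma 3 bounds $T$. Pass to a subsequence along which $\Delta_a(\mu)\to\overline\Delta$ and $T$ converges. We keep the name $T$ for the limit, which vanishes outside $J$.

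*Step 1: a limiting value function.* For $z\in\mathbb R^\Theta$ that vanishes on $S$, let $\mu e^{-z}$ be the coordinatewise product, and put
$$G_N(z)=W_N(\mu e^{-z})-W_N(\mu).$$
The total mass of $\mu e^{-z}$ tends to one. Take the test of Lemma 2 for the normalized weights $\mu e^{-z}$, and evaluate it at $\mu e^{-z'}$. Only states outside $S$ change weight. Their trial costs contribute $o(1)$ by (ii), and the commitment cost is bounded by Lemma 3. For fixed $z$ and $z'$, this gives
$$G_N(z')-G_N(z)\le K\big(e^{\|z'-z\|_\infty}-1\big)+o(1),$$
with $K$ independent of $z$ and $z'$.

Since $G_N(0)=0$, a further subsequence converges on a countable dense set. By the same inequality it converges everywhere. The limit $G$ is nonincreasing and has $G(0)=0$. Subdividing segments shows that it is $K$-Lipschitz.

*Step 2: making trials early.* Let $Z_\phi=\log(f_a^\theta(y)/f_a^\phi(y))$, with $y$ drawn from $f_a^\theta$. Then $EZ_\phi=D_a(\theta,\phi)$. Let $Z^{(k)}$ be a sum of $k$ independent copies of $Z$.

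A test may begin with a trial of $a$. By homogeneity, $W_N(\nu)\le\Delta_a(\nu)+EW_N(\nu e^{-Z})$ for all weights $\nu$. The expectation is a finite sum, so in the limit
$$G(z)\le\overline\Delta+EG(z+Z).\tag{10}$$

Conversely, someone who has already seen $k$ outcomes of $a$ can follow the given test and use them in place of its first $k$ trials of $a$. Hence
$$EW_N\big(\mu e^{-z-Z^{(k)}}\big)\le\sum_\phi\mu(\phi)e^{-z_\phi}\Big[c_\phi-\Delta_a(\phi)\,E_\phi\min(k,n_a)\Big].$$
Subtract $W_N(\mu)$ and use (i), (ii), and (iii). For all $k$ and $z$, we obtain
$$k\overline\Delta+EG(z+Z^{(k)})\le\sum_\phi T_\phi\,(e^{-z_\phi}-1).\tag{11}$$

*Step 3: linearity.* Let $w$ be the indicator vector of the states outside $J\cup S$, and put
$$H_{k,m}(z)=k\overline\Delta+EG(z+Z^{(k)}-mw).$$
This is nondecreasing in $k$ by (10), and nondecreasing in $m$ because $G$ is nonincreasing. It is bounded by the right side of (11), since $T$ vanishes outside $J$. Its limit $H$ as $k,m\to\infty$ is therefore finite and $K$-Lipschitz, and it depends only on the coordinates in $J$. Moreover,
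$$H(0)=0,\qquad H(z)=\overline\Delta+EH(z+Z),\qquad H(z)\le\sum_\phi T_\phi\,(e^{-z_\phi}-1).\tag{12}$$

Restrict all vectors to the coordinates in $J$. Let $U$ be the closed group generated by the values of $Z$, which is a subspace by assumption. For each $v$, the function $z\mapsto H(z+v)-H(z)$ satisfies the hypotheses of the Choquet–Deny theorem. Thus $H(z+v)=H(z)+H(v)$ for $z\in U$. Being continuous, $H$ is linear on $U$.

The second identity in (12) now gives $H(EZ)=-\overline\Delta$. The inequality in (12), applied at $z=s\,EZ$, gives
$$-s\overline\Delta\le\sum_\phi T_\phi\big(e^{-sD_a(\theta,\phi)}-1\big)\qquad\text{for all real }s.$$
Both sides vanish at $s=0$, so their derivatives there agree. Hence $\overline\Delta=\sum_\phi T_\phi D_a(\theta,\phi)$, a contradiction. □

**Proof of Theorem 1.** Use the tests of Lemma 2. By (8), $N\ell=EM+o(1)$, which is bounded by Lemma 3. By Lemma 4(a), it follows that
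$$E\sum_an_a\Delta_a(\theta)=(C+o(1))\log N.\tag{13}$$

*The average.* Put $\overline W(y)=W_{e^y}(p)$. Evaluating the test for $N=e^y$ at the horizon $e^{y+s}$ gives, for each fixed real $s$,
$$\overline W(y+s)\le\overline W(y)+(e^s-1)N\ell+o(1).$$
For $s>0$, apply this to $s$ and to $-s$:
$$\frac{\overline W(y+s)-\overline W(y)}{e^s-1}-o(1)\le N\ell\le\frac{\overline W(y)-\overline W(y-s)}{1-e^{-s}}+o(1).$$
Average over $y\in[0,Y]$. The integrals telescope and $\overline W(y)/y\to C$. The two bounds therefore tend to $Cs/(e^s-1)$ and $Cs/(1-e^{-s})$. Let $s\to0$.

*The lower bound.* Let $C>0$. By (13) and $n_a\le n^*$, there is a constant $k_0>0$ such that, for each large $N$, some action $a$ and some $n>\sqrt{\log N}$ satisfy $E[\Delta_a(\theta)1_{\{n_a\ge n\}}]\ge k_0$.

Modify the test at its $n$-th trial of $a$. If every outcome in the support of the current estimate has already occurred, skip the trial and draw its outcome from the estimate. The probability that the estimate is wrong or that its support has not been observed is $o(1/\log N)$. The expected cost of trials thus falls by at least $k_0-o(1)$.

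The simulated outcome is possible in the true state, because it has occurred before. So the probability of every history, and hence the commitment cost, is multiplied by at most a constant $K$. Since the original excess is $o(1)$, we must have $K\,EM\ge k_0-o(1)$. This completes (a).

*The limit.* Assume the conditions of (b). Fix an action $a$ and $\zeta>0$. Take $\gamma$ from Lemma 5 with $J=\Theta$, small enough for all states. With $\theta$ denoting the true state, put
$$X_a=\Delta_a(\theta)-\sum_\phi M_\phi D_a(\theta,\phi).$$

On the event $\{n_a\ge n\}$, consider the continuation test just before the $n$-th trial of $a$. Its $T_\phi$ is the conditional expectation of $M_\phi$. Let $S$ be the set of states that agree with the current estimate of $a$. Let $F_n$ be the event that $n_a\ge n$ and that either this estimate is wrong or one of (i)–(iii) fails for the continuation. Lemmas 5 and 3 give
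$$\big|E[X_a1_{\{n_a\ge n\}}]\big|\le\zeta+K\,P(F_n)+o(1),$$
uniformly in $n$. If $e$ is the initial excess, Markov's inequality gives
$$P(F_n)\le\frac e\gamma+\min\Big\{1,\ Ke^{-\kappa n}\Big(1+\frac{\log N}\gamma\Big)\Big\}+\frac1\gamma\,P\Big(n\le n_a<n+\frac1\gamma\Big).$$
Summed over $n\le n^*$, the three terms are $o(\log N)$, $O(\log\log N)$, and $O(1)$. Since $\zeta$ is arbitrary, $E[n_aX_a]=o(\log N)$.

Add over $a$, divide by $\log N$, and use (13):
$$\sum_\phi E\big[M_\phi R(\theta,\phi)\big]\to C.$$
By Lemma 4(c), the left side is $EM+o(1)=N\ell+o(1)$. □

**Proof of Theorem 2.** If $\theta$ is safe, the constraint in (4) for an optimal action forces $\lambda_\theta=0$. Let $\theta$ be regular. The constraints for its optimal actions and complementary slackness show that any solution of (4) is supported on $J(\theta)$. By condition 1 and complementary slackness, it satisfies
$$\sum_{\phi\in J(\theta)}\lambda(\phi)D_a(\theta,\phi)=\Delta_a(\theta)\quad\text{for all }a.\tag{14}$$
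By condition 2, these equations determine it.

*Step 1: two modifications.* Start with the tests of Lemma 2. By Lemma 4(b), condition 1, and $n_{\hat a}=n^*$, there is $\zeta>0$ such that in each regular state, with probability tending to one, every action is tried at least $2\zeta\log N$ times. In a safe state, each action that is not optimal is tried $o(\log N)$ times in probability. Put $n_1=\lceil\zeta\log N\rceil$, taking $\zeta$ small enough that $n_1\le n^*$.

Call a distribution of $a$ *doubtful* if $a$ has that distribution in some state in which it is not optimal. An optimal action of a safe state does not have a doubtful distribution there, since otherwise a better state would agree with it.

The first modification applies the first time that some action completes $n_1$ trials with a doubtful estimate. At that time, bring every action up to at least $m$ trials, where $m<n_1$. Store the additional outcomes and use them when the original test asks for them.

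In a safe state this modification is triggered with probability tending to zero. In a regular state all stored outcomes are used with probability tending to one. Both statements hold uniformly in $m<n_1$, so the extra cost is $m\cdot o(1)$. Let $m\to\infty$ slowly enough that this cost vanishes.

The second modification applies just before the commitment. Consider each action that has had at least $n_1$ trials and whose estimated payoff, from $n_1$ trials, equals that of $\hat a$. Give it $n^*$ further trials. These are costly only if an estimate is wrong or $\hat a$ is not optimal, which has probability at most $KN^{-\kappa}$.

The modified family is nearly optimal and makes the same commitments, so (8) still holds. In a regular state, it tries every optimal action at least $n^*$ times with probability tending to one. From now on, $M_\phi$ refers to this family.

*Step 2: the support.* We claim that $E_\theta M_\phi\to0$ unless $\theta$ is regular and $\phi\in J(\theta)$. By Lemma 3 we may ignore events of vanishing probability, so assume that $\hat a$ is optimal in $\theta$.

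Let $\theta$ be safe. If $\phi$ differs from $\theta$ on $\hat a$, then $R(\theta,\phi)\ge2$. If it does not, then $\phi$ is not better than $\theta$, so $M_\phi=0$.

Let $\theta$ be regular and $\phi\notin J(\theta)$. If $\phi$ differs from $\theta$ on an optimal action, then $R(\theta,\phi)\ge2$. If it agrees on all of them and is not better, then $M_\phi=0$. In the remaining case its constraint is slack at every solution of (3). Lemma 4(b) and compactness then bound $R(\theta,\phi)$ above one by a fixed margin, with probability tending to one. In all cases, Lemma 4(c) gives the claim.

*Step 3: the marginal condition in each state.* Fix a regular $\theta$ and an action $a$ that is not optimal in it. Stop the test just after the $n_1$-th trial of $a$ and any additional trials that it triggers. Let $F$ be the event that this time is reached, that the estimate of $a$ is then $f_a^\theta$, and that every action has had at least $m$ trials, the first $m$ of which give the estimate corresponding to $\theta$.

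Since $f_a^\theta$ is doubtful and $m\to\infty$, the symmetric difference between $F$ and the event that the state is $\theta$ has vanishing probability.

Fix $\gamma$. On $F$, the continuation satisfies the hypotheses of Lemma 5 with $J=J(\theta)$, except on an event of vanishing probability. Each hypothesis follows from Markov's inequality:

- (i) holds because the family is nearly optimal;
- (ii) holds because an estimate from $n_1$ trials is wrong with probability at most $KN^{-\kappa}$;
- (iii) holds because $n_a\ge2\zeta\log N$ in state $\theta$ with probability tending to one;
- (iv) holds by Step 2 and Lemma 3.

Take expectations over $F$ and use Lemma 3. This gives
$$\sum_\phi E_\theta[M_\phi]\,D_a(\theta,\phi)\to\Delta_a(\theta).$$
With Step 2, every limit point of $(E_\theta M_\phi)_\phi$ is supported on $J(\theta)$ and solves (14). The equations for optimal actions hold trivially. Hence $E_\theta M_\phi\to\lambda_\theta(\phi)$ for all $\theta$ and $\phi$, where $\lambda_\theta$ is zero outside $B(\theta)$.

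*Step 4: conclusion.* Equation (8) and $EM_\phi=\sum_\theta p_\theta E_\theta M_\phi$ give the formula for $\ell_\phi$. Similarly,
$$Np_\phi q_\phi=E\Big[\frac{M_\phi}{\Delta_{\hat a}(\phi)}\,1_{\{\Delta_{\hat a}(\phi)>0\}}\Big]+o(1).$$
If $\phi\in J(\theta)$ and $\hat a$ is optimal in $\theta$, then $\Delta_{\hat a}(\phi)=u^*(\phi)-u^*(\theta)$. This gives the formula for $q_\phi$. □

**Proof of Corollary 1.** If $\theta$ is not safe, every solution of (3) has $x_{a'}=1/D_{a'}(\theta,\phi(\theta))$, and $J(\theta)=\{\phi(\theta)\}$. So $\theta$ is regular. Equation (14) gives $\lambda_\theta(\phi(\theta))=\Delta_{a'}(\theta)/D_{a'}(\theta,\phi(\theta))$. Finally, $u^*(\phi(\theta))-u^*(\theta)=\Delta_a(\phi(\theta))$. Apply Theorem 2. □

**Proof of Corollary 2.** A state with an arm at $v_m$ is safe. Let $\theta=(\theta_a)_a$ have largest coordinate $v_j$, with $j<m$. Raising arm $a$ alone to $v_{j+1}$ gives a better state. So feasibility in (3) requires $x_a\ge1/d(\theta_a,v_{j+1})$ for all $a$. These inequalities are also sufficient, because every better state has some arm at $v_{j+1}$ or above.

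At any solution they bind for the arms that are not optimal. Hence $J(\theta)$ consists of the states obtained by raising exactly one such arm to $v_{j+1}$. The state $\theta$ is regular, and the corresponding dual variable is $(v_j-\theta_a)/d(\theta_a,v_{j+1})$. Apply Theorem 2. □

**Genericity of the non-lattice condition.** Let an action have distributions $f^1,\dots,f^k$ on at least $k$ outcomes, and let $f^1$ be the true one. By Kronecker's theorem, the condition can fail only if the $k-1$ vectors $(\log(f^1(y)/f^i(y)))_y$, for $i\ge2$, together with some nonzero integer vector, are linearly dependent. For each integer vector, this is an analytic equation in the distributions. It does not hold identically, because $\log(f^1/f)$ is not confined to a proper subspace as $f$ varies. The exceptions thus lie in a countable union of null sets. □
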